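# Sleeping Bandits with Stochastic Availability, Adversarial Rewards and Anonymous Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a learner who ranks $n$ actions on each round and earns the reward of the highest-ranked available one. Availability follows an unknown, arbitrarily correlated distribution, and rewards are set by an adaptive adversary. The feedback is *anonymous*: the learner sees its reward, but never which actions were available or which one was played. This is a linear bandit problem with $n!$ arms whose feature vectors are never revealed. We give a polynomial-time algorithm with regret $\mathrm{poly}(n,\log T)\sqrt T$, with high probability and on all time intervals at once. To our knowledge, the only earlier guarantee under this feedback is $\tilde{\mathcal O}(\sqrt{n!\,T})$. We also show that regret $\Omega(n\sqrt T)$ is unavoidable. If rewards may depend on the current availability, no bound of the form $2^{o(n)}T^{1-\alpha}$ is possible.

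## 1 Introduction

When actions are sometimes unavailable, a natural strategy is an *action list*: rank the actions and take the first one on offer. Kanade, McMahan and Bryan (2009) observed that stochastic availability turns the choice of a list into online linear optimization. Each list $\sigma$ corresponds to the vector $\ell(\sigma)$ of probabilities with which it plays each action. Their full-information algorithm SFPL never computes this embedding, and it chooses its list without looking at the available set. Their bandit algorithm does look, as do its successors, because they need the chance that an action is played in order to estimate its reward.

We ask whether the *bandit* problem can also be solved with the embedding entirely out of sight. The learner submits a list and receives one number. It cannot attribute that number to an action, and it gets no samples of the availability distribution. We show that $\sqrt T$ regret is still possible, at a polynomial cost in $n$ and in polynomial time. The degree of our polynomial is very large, so the result settles what can be learned and does not provide a practical method.

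**Notation and Formal Model:** There are $n\ge2$ actions and an unknown distribution $\Pr_{\rm avail}$ on nonempty sets of actions. Round $t=1,\dots,T$ has two steps.

**Step 1:** An adversary who has seen all earlier rounds chooses $r^t\in[0,1]^n$. Simultaneously, the learner chooses a list $\sigma^t$.

**Step 2:** A set $A^t$ is drawn afresh from $\Pr_{\rm avail}$. The learner earns $y^t=r^t[\sigma^t(A^t)]$, where $\sigma(A)$ is the first member of $A$ in $\sigma$. It observes only $y^t$.

For $X\in\mathbb R^n$ and $A\sim\Pr_{\rm avail}$, write
$$V_X(\sigma)=\mathbb E\,X[\sigma(A)]=\ell(\sigma)\cdot X,\qquad \mathrm{gap}_X(\sigma)=\mathbb E\Big[\max_{a\in A}X[a]-X[\sigma(A)]\Big].$$
The list $\mathrm{sort}(X)$, in decreasing order of $X$, has gap zero. The gap is subadditive and positively homogeneous in $X$.

For an interval $J$ of rounds, let $R_J=\sum_{t\in J}r^t$ and $G_J=\sum_{t\in J}y^t$. We abbreviate $V_{R_J}$ and $\mathrm{gap}_{R_J}$ to $V_J$ and $\mathrm{gap}_J$. The regret on $J$ is
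$$\Re_J=\max_\pi V_J(\pi)-G_J .$$
For $J=[1,T]$ this is the regret of Kanade et al.

| Learner observes | Regret | Reference |
|---|---|---|
| available set and reward | $\tilde{\mathcal O}((nT)^{4/5})$ | Kanade et al. (2009) |
| available set and reward | $\tilde{\mathcal O}((nT)^{2/3})$ | Neu and Valko (2014) |
| available set and reward | $\tilde{\mathcal O}(\sqrt{2^nT})$ | Saha et al. (2020) |
| available set and reward | $\tilde{\mathcal O}(\sqrt{nT})$ | Schneider and Zimmert (2023) |
| reward only | $\tilde{\mathcal O}(\sqrt{n!\,T})$ | EXP3 on all lists (Auer et al., 2002) |
| reward only | $\mathrm{poly}(n,\log T)\sqrt T$ | Theorem 1 |
| reward only | $\Omega(n\sqrt T)$ | Theorem 2 |

Table 1: Bounds for unknown stochastic availability and adversarial rewards.

**Related Work:** Kleinberg et al. (2008) introduced regret against the best list. Table 1 collects the bounds for stochastic availability. The closest result is that of Schneider and Zimmert (2023), which is nearly optimal when the available set is visible. Linear bandit algorithms need only the reward, but they require a known embedding (Dani et al., 2007; Ailon et al., 2014). Barakat et al. (2026) study losses that are convex in hidden coordinates, and show that gradient descent can lose steadily when it is driven around a closed loop. Lemma 5 rules out this effect for our lists.

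We borrow several devices:

- Growing a partial order from pairwise comparisons follows TopRank (Lattimore et al., 2018), an algorithm for stochastic click models.
- The demotion rule is that of the LEVEL algorithm (Emamjomeh-Zadeh et al., 2021).
- Paying for restarts with negative regret comes from bandit convex optimization (Hazan and Li, 2016; Bubeck et al., 2017).
- We also use dyadic windows (Daniely et al., 2015), barycentric spanners (Awerbuch and Kleinberg, 2008), and the be-the-leader argument (Kalai and Vempala, 2005).

**A Motivating Example** A publisher gives an intermediary a priority list of ad networks. For each visitor, the intermediary serves the first network that has an eligible ad. Eligibility reveals facts about the visitor, so the intermediary reports only the payment. The population of visitors is stable, but prices are not. The publisher would like to do as well as the best priority list using these reports alone.

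## 2 Algorithms and Analysis

Swapping two adjacent actions changes the expected reward by an unknown multiple of their reward difference. Each comparison therefore has its own unknown unit, which depends on the actions placed ahead of the pair. To reach $\sqrt T$ regret we must compare actions inside nearly optimal lists. As those lists change, so do the units, and old measurements can no longer be added to new ones. Yet the benchmark depends on cumulative rewards.

Our algorithm guesses the units. The central fact is that a guess need not be correct, provided that the data have not contradicted it.

Fix a failure probability $\delta\le1/2$ and a sufficiently large absolute constant $C$. Set
$$q=\lceil Cn^3\ln(nT/\delta)\rceil,\qquad \epsilon=q^{37}\sqrt T,\qquad \tau=q^2\epsilon,\qquad \beta=q^{26}\epsilon,$$
$$B_0=q^7\beta,\quad B_1=q^9\beta,\quad B_2=q^{21}\beta,\qquad K=q^{23},\quad M=q^{24},\quad N=q^{25},\quad D=q^{48}.$$
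We assume $T\ge q^{74}$, since otherwise every algorithm has regret at most $\epsilon$. Proofs omitted from this section are in Appendix A.

**Playing Many Lists at Once:** The algorithm keeps $N$ *slots*, each holding a list that may be replaced between rounds. A finite-armed bandit algorithm chooses which slot to play. It also estimates the reward of every slot on every round, and $\hat V_J$ denotes the sum of these estimates over $J$. The estimates are most accurate for lists that do nearly as well as the learner.

**Lemma 1.** *There is a rule, taking $\mathcal O(N)$ time per round, for which the following holds with probability at least $1-\delta/2$. Whenever a list $\pi$ occupies a slot throughout an interval $J$,*
$$V_J(\pi)\le G_J+\epsilon,\qquad |\hat V_J(\pi)-V_J(\pi)|\le \frac{G_J-V_J(\pi)}{D}+\epsilon .$$

Call this event $\mathcal E$. The rest of the algorithm decides what goes in the slots.

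**Tests:** Fix a list $\sigma$, called the *center*, and name the actions so that $\sigma=(1,\dots,n)$. Thus $\sigma(A)=\min A$. Ties in sorting are broken by $\sigma$.

Let $\prec$ be a strict partial order in which $a\prec c$ implies $a<c$. A list is *admissible* if it puts $a$ before $c$ whenever $a\prec c$. Let $A^\circ$ be the set of $\prec$-minimal members of $A$. Admissible lists always choose from $A^\circ$, and distinct members of $A^\circ$ are incomparable.

A *test* is a triple $i=(a,b,c)$ in which $b\neq c$ are incomparable and $a\le\min(b,c)$. Its *weight* and *signal* are
$$w_i=\Pr[\min A=a,\ \ b,c\in A^\circ],\qquad S_i(X)=w_i\,(X[b]-X[c]).$$
Tests of the form $(a,a,c)$ are *basic*. There are at most $n^3$ tests, of which at most $n^2/2$ are basic.

**Lemma 2.** *One can attach an admissible list $\varphi_i$ to each test, without knowing $\Pr_{\rm avail}$, so that the following hold for every $X$.*

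*(i) $S_{abc}(X)=V_X(\varphi_{abc})-V_X(\varphi_{acb})-V_X(\varphi_{a+1,b,c})+V_X(\varphi_{a+1,c,b})$, where the last two terms are omitted if $a=\min(b,c)$.*

*(ii) If $\pi$ is admissible, then $V_X(\sigma)-V_X(\pi)=\sum_{i\text{ basic}}\omega_iS_i(X)$ for some $\omega_i\in[0,1]$.*

*(iii) Both $w_{abc}(X[b]-X[a])$ and $w_{abc}(X[c]-X[a])$ are at most $\mathrm{gap}_X(\sigma)$. In particular, $S_{aac}(X)\ge-\mathrm{gap}_X(\sigma)$.*

*Proof.* Let $H=\{h: h<a\text{ or }h\prec b\text{ or }h\prec c\}$. This set is closed downward under $\prec$ and contains neither $b$ nor $c$. Let $\varphi_{abc}$ list $H$ in increasing order, then $b$, then $c$, then the rest in increasing order. It is admissible. It chooses differently from $\varphi_{acb}$ exactly when $\min A\ge a$ and $b,c\in A^\circ$. Taking differences in $a$ gives (i).

For (ii), split on the pair $(\sigma(A),\pi(A))=(a,c)$. When $a\ne c$, this event has probability at most $w_{aac}$.

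For (iii), the integrand defining the gap is nonnegative. On the event defining $w_{abc}$, it is at least $\max(X[b],X[c])-X[a]$. □

Write $S_i(J)$ for $S_i(R_J)$. Substituting $\hat V_J$ into (i) gives an estimate $\hat S_i(J)$.

**The Outer Loop:** Figure 1 gives the algorithm, which we call AFL (Anonymous Follow the Leader). It keeps a center until the center is shown to be wrong. Meanwhile it enforces those comparisons on which the center is clearly right, which keeps the test lists nearly optimal.

> Time is divided into **cycles**, and cycles into **epochs**. At the start of a cycle, every action has level 1.
>
> An epoch has a fixed center $\sigma$, which lists the actions by increasing level. One slot holds $\sigma$, as do all unused slots.
>
> For each $k=0,\dots,\lfloor\log_2T\rfloor$ in parallel, cut the epoch into consecutive **windows** of length $2^k$. Each window is divided into **stages**. A stage has a fixed order $\prec$, which is empty in the first stage. It holds its lists $\varphi_i$ in slots, and runs Figure 2 on $M$ further slots.
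>
> After each round, check these rules for all intervals $J$ ending at that round.
>
> - **Refinement.** If $J$ lies in a stage and $\hat S_{aac}(J)\ge B_2$, end that stage. The next stage of the window adds $a\prec c$ and closes transitively.
> - **Alarm.** If $J$ lies in a stage and $\hat S_{aac}(J)\le-2B_0$, end the epoch. For one such test, increase the level of $a$ by one.
> - **Windfall.** If $J$ lies in the epoch and $G_J-\hat V_J(\sigma)\ge3B_1$, end the epoch and the cycle.
>
> A cycle also ends after $n^2$ epochs.

Figure 1: Algorithm AFL.

A window has at most $n^2$ stages, and fewer than $N$ slots are in use. Call a window *complete* if it runs for its full length. Every interval inside an epoch is a disjoint union of at most $2(\log_2T+1)$ complete windows.

**Lemma 3.** *On $\mathcal E$, the following hold in every epoch.*

*(a) Every interval $J$ has $\mathrm{gap}_J(\sigma)\le B_1$.*

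*(b) Every interval $J$ has $G_J-V_J(\sigma)\le4B_1$.*

*(c) If $J$ lies in a stage, then $G_J-V_J(\pi)\le2n^2B_2$ for all admissible $\pi$, and $\|\hat S(J)-S(J)\|_\infty\le8\epsilon$.*

*(d) Let $W$ be a complete window. If $\hat S_{aac}(J)\ge3B_1$ for an interval $J$ in some stage of $W$, then $R_W[a]>R_W[c]$. In particular, $\mathrm{sort}(R_W)$ is admissible in every stage of $W$.*

Part (a) does not suffice, because there may be many epochs. We need the regret within an epoch to be far below the alarm threshold $B_0$.

**Following a Leader in Guessed Units:** Fix a stage with $d\ge1$ tests. (If there are no tests, the routine below is skipped.) A *calibration* is a pair $(\kappa,z)\in\mathbb R^d\times\mathbb R^d$. Here $\kappa_i$ is a guess for $1/w_i$, and $z_i$ stands in for rewards from earlier stages, which were measured in other units.

A score vector $\theta\in\mathbb R^n$ *fits* $v\in\mathbb R^d$ if
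$$\theta[a]\ge\theta[c]\ \text{ whenever }a\prec c,\qquad |\theta[b]-\theta[c]-z_i-\kappa_iv_i|\le4\tau\kappa_i\ \text{ for all tests }i=(a,b,c).\tag{1}$$
In that case $\mathrm{sort}(\theta)$ is admissible.

System (1) consists of difference constraints whose bounds are linear in $(\kappa,z)$. A fixed deterministic shortest-path routine returns either a fit or a negative cycle. A negative cycle gives a linear inequality that the current calibration violates and that holds for every calibration under which $v$ has a fit.

Call a pair $a<c$ *settled* if $\hat S_{aac}(I')\ge3B_1$ for some earlier stage $I'$ of the same window. A calibration is *fair* if

- $\kappa_i\ge1/2$ for every test $i$, and
- $z_i\le\beta\kappa_i$ for every test $i=(a,b,c)$ in which $c=a$ or $(a,c)$ is unsettled.

Thus the offsets may strongly penalize $c$ only where $c$ is already known to lose.

> The stage is divided into **phases**, which are grouped into **blocks**. Maintain an ellipsoid of calibrations, initially the ball of radius $2T\sqrt{2d}$ about $0$. Maintain a basis $e_1,\dots,e_d$ of $\mathbb R^d$, initially $\epsilon$ times the standard basis. To *cut* is to take an ellipsoid-method step with a violated inequality, begin a new block, and return to step 1. Repeat:
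>
> 1. Let $(\kappa,z)$ be the center of the ellipsoid. If it is not fair, cut.
> 2. Let $J$ be the rounds of the block so far. Draw $M$ independent uniform vectors $\xi\in[0,4d+4]^d$. For each, compute a fit $\theta$ of $\hat S(J)+\sum_m\xi_me_m$. If one of them has no fit, cut.
> 3. Put the $M$ lists $\mathrm{sort}(\theta)$ in slots. Play a phase $F$, which lasts until $\|\hat S(F)\|_\infty\ge\beta$ or the stage ends.
> 4. Write $\hat S(F)=\sum_m\alpha_me_m$. If some $|\alpha_m|>2$, replace one such $e_m$ by $\hat S(F)$ and begin a new block.
>
> After $q^2$ cuts, stop and hold $\sigma$ for the rest of the stage.

Figure 2: The routine run in each stage.

**Lemma 4.** *On $\mathcal E$, the routine never stops early. Each stage has at most $q^2$ blocks and at most $K$ phases.*

The ellipsoid need not converge to the true units, which may not even be identifiable. The next lemma says that this does no harm. Given a fair calibration, define the *tube* to be the convex set of pairs $(\theta,X)$ such that $\theta[a]\ge\theta[c]$ whenever $a\prec c$, and
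$$\left|\frac{\theta[b]-\theta[c]-z_i}{\kappa_i}-S_i(X)\right|\le5\tau\quad\text{for all tests }i=(a,b,c).\tag{2}$$
Suppose that we sort by $\theta$ while the cumulative reward $X$ moves. Inside the tube, what we collect is almost independent of the path taken.

**Lemma 5.** *If $(\theta^0,X^0),\dots,(\theta^k,X^k)$ lie in the tube, then*
$$\sum_{j=1}^kV_{X^j-X^{j-1}}\big(\mathrm{sort}(\theta^j)\big)\ \ge\ \int_0^1V_{X^k-X^0}\big(\mathrm{sort}((1-s)\theta^0+s\theta^k)\big)\,ds-20kd\tau .$$

*Proof.* For points $Q=(\theta,X)$ and $Q'=(\theta',X')$ of the tube, put
$$\Phi(Q,Q')=\int_0^1V_{X'-X}\big(\mathrm{sort}((1-s)\theta+s\theta')\big)\,ds=-\Phi(Q',Q).$$
We prove that
$$V_{X'-X}(\mathrm{sort}(\theta'))\ge\Phi(Q,Q')-10d\tau,\tag{3}$$
$$|\Phi(Q,Q')+\Phi(Q',Q'')+\Phi(Q'',Q)|\le10d\tau .\tag{4}$$
The lemma follows by applying (3) to each step and (4) to the points numbered $0,j-1,j$.

For (3), fix $s<1$. Suppose that on a set $A$ with minimum $a$, the list at $\theta'$ chooses $b$ and the list at parameter $s$ chooses $c\ne b$. The score of $b$ minus the score of $c$ is at most $0$ at $s$ and at least $0$ at $1$. It is therefore nondecreasing along the segment, and (2) gives $S_{abc}(X'-X)\ge-10\tau$. The triple $(a,b,c)$ arises with probability at most $w_{abc}$. Summing over triples and integrating over $s$ gives (3).

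For (4), parametrize the convex combinations of the three points by a plane triangle $\Delta$, on which $\theta$ and $X$ are affine. We may assume that no two scores tie at a vertex. To arrange this, subtract $\eta b$ from each score $\theta[b]$, for a small generic $\eta>0$. This changes the bound in (2) by $o(1)$ as $\eta\to0$, and the integrals converge by bounded convergence and our tie-breaking rule.

Fix a set $A$ of positive probability, with minimum $a$. For $b\in A^\circ$, let $\Delta_b$ be the region where $b$ has the largest score in $A^\circ$. The regions with nonempty interior are convex polygons that tile $\Delta$. Any two share at most one segment.

The integral of $dX[b]$ around $\Delta_b$ is zero. Add these identities over $b$. The pieces on the boundary of $\Delta$ give the contribution of $A$ to the sum in (4). A segment shared by $\Delta_b$ and $\Delta_c$ is traversed once in each direction. Up to sign, it gives the change in $X[b]-X[c]$ between its ends.

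At both ends $\theta[b]=\theta[c]$. With $i=(a,b,c)$, inequality (2) puts $S_i(X)$ within $5\tau$ of the same number $-z_i/\kappa_i$ at both ends. So the change is at most $10\tau/w_i$ in absolute value. Now average over $A$. Test $i$ appears with probability at most $w_i$, which proves (4). □

Lemma 5 replaces the be-the-leader inequality. Fairness will make its right side close to the value of the best list for the window. Its left side uses scores that are known only after each phase, but the best of the $M$ sampled lists will do at least as well. These facts give the bound we need.

**Lemma 6.** *With probability at least $1-\delta$, the event $\mathcal E$ holds and $\Re_J\le q^6\beta$ for every interval $J$ inside an epoch.*

It remains to show that regret does not accumulate over cycles.

**Theorem 1.** *For every $\Pr_{\rm avail}$ and every adaptive adversary, with probability at least $1-\delta$, algorithm AFL satisfies*
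$$\Re_J\le q^{70}\sqrt T=\big(n\log(T/\delta)\big)^{\mathcal O(1)}\sqrt T$$
*on all intervals $J\subseteq[1,T]$. It uses $\mathrm{poly}(n,\log(T/\delta))$ arithmetic operations per round.*

*Proof.* Work on the event of Lemma 6 and fix any list $\pi$. We claim that every finished cycle contains an interval $J$, inside one epoch, with
$$V_J(\pi)-G_J\le q^6\beta-B_0.\tag{5}$$

Suppose first that the cycle ends with a windfall on $J$. By Lemmas 1 and 3(b), the error in $\hat V_J(\sigma)$ is at most $2\epsilon$. Lemma 3(a) then gives $V_J(\pi)-G_J\le B_1-3B_1+2\epsilon\le-B_0$.

Otherwise the cycle has $n^2$ alarms. Initially, the level of each action is at most its position in $\pi$. At the end, the levels sum to more than the positions. Consider the first alarm that raises the level of an action $a$ above its position, and let $J$ and $(a,a,c)$ be its interval and test.

During that epoch, every action ahead of $a$ in $\pi$ has a smaller level than $a$. It is therefore ahead of $a$ in the center as well. Hence $\sigma(A)=a$ implies $\pi(A)=a$, and
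$$\mathrm{gap}_J(\pi)\ge w_{aac}(R_J[c]-R_J[a])\ge2B_0-8\epsilon\ge B_0 .$$
Since $V_J(\pi)-G_J=\Re_J-\mathrm{gap}_J(\pi)$, Lemma 6 gives (5).

The rest of the cycle splits into at most $n^2+1$ intervals, each inside an epoch. So the regret against $\pi$ over the cycle is at most $(n^2+2)q^6\beta-B_0\le0$.

Any interval consists of whole finished cycles and parts of at most two others. Its regret is thus at most $2n^2q^6\beta\le q^7\beta=q^{70}\sqrt T$.

Each rule in Figure 1 checks a maximum suffix sum, which can be updated in constant time. Between rounds, each stage makes at most $q^2$ cuts and solves $\mathcal O(q^2M)$ shortest-path problems. This gives the running time. □

## 3 Lower Bounds

Anonymity costs at least a factor of about $\sqrt n$ relative to the bound of Schneider and Zimmert. The proof embeds the standard hypercube instance for linear bandits (see Lattimore and Szepesvári, 2020, Chapter 24).

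**Theorem 2.** *For even $n$ and $T\ge n^2$, every algorithm has $\mathbb E\,\Re_{[1,T]}\ge n\sqrt T/32$ on some instance, even if $\Pr_{\rm avail}$ is known.*

*Proof.* Split the actions into $m=n/2$ pairs, and let $A$ be a uniformly random pair. Draw $s\in\{\pm1\}^m$ uniformly and put $\gamma=m/(8\sqrt T)$. The actions of pair $j$ have Bernoulli rewards with means $\frac12\pm\gamma s_j$.

A list amounts to a vector $x\in\{\pm1\}^m$, and its feedback is Bernoulli with mean $\frac12+\gamma\,s\cdot x/m$. Flipping $s_j$ changes this mean by $2\gamma/m$. The two resulting transcripts have KL divergence at most $\frac{16}{3}T(2\gamma/m)^2=\frac13$. By Pinsker's inequality, $x_j\ne s_j$ with probability at least $1/4$ on each round. Each such error costs $2\gamma/m$, for a total of at least $\gamma T/2$. □

Now allow $r^t$ to depend on $A^t$, and measure regret by $\max_\pi\mathbb E\sum_t(r^t[\pi(A^t)]-y^t)$. When the sets are visible, EXP4 still has regret $\mathcal O(n\sqrt{T\log n})$ (Kleinberg et al., 2008), and the obstacle is computational (Kanade and Steinke, 2014). With anonymous feedback the obstacle is statistical. The proof combines Kanade and Steinke's link to learning disjunctions with the sparse parities used in statistical query lower bounds (Feldman, 2012).

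**Theorem 3.** *Let $k\ge2$ and $T\le\frac18\binom{n-1}{k}$. For every algorithm there is an i.i.d. sequence of pairs $(A^t,r^t)$ on which its regret is at least $\frac34\,2^{-k}T-\frac18$. Hence, for any fixed $\alpha\in(0,1)$, no algorithm guarantees regret $2^{o(n)}T^{1-\alpha}$.*

*Proof.* One special action is always available. Each other action is available independently with probability $1/2$. Hide a uniformly random set $U$ of $k$ nonspecial actions. If $|A\cap U|$ is even, the special action pays $1$ and all others pay $0$. If it is odd, the payments are reversed.

Let $H$ be the set of actions that a list puts ahead of the special action. The feedback is Bernoulli with mean $\frac12+g_U(H)$, where
$$g_U(H)=2^{-|H|}\,\mathbf 1[U\subseteq H]\le2^{-k}.$$
Equality holds for $H=U$. For fixed $H$, we have $\mathbb E_U\,g_U(H)=2^{-|H|}\binom{|H|}{k}/\binom{n-1}{k}\le1/(8T)$.

Compare with a run in which the feedback consists of fair coins. In that run, $\sum_tg_U(H^t)$ has mean at most $1/8$. The KL divergence from a fair coin to a coin of bias $g\le1/4$ is at most $4g^2\le g$. So the divergence between the two runs averages at most $1/8$ over $U$, and their total variation distance averages at most $1/4$. In the real run, $\sum_tg_U(H^t)$ therefore has mean at most $\frac18+\frac14 2^{-k}T$. This proves the first claim.

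For the second, fix an integer $h$ with $h^\alpha\ge4$, and take $n-1=hk$ and $T=\lfloor h^k/8\rfloor$. The regret divided by $T^{1-\alpha}$ is $\Omega(2^k)=2^{\Omega(n)}$. □

## 4 Conclusions

The geometric problem behind sleeping bandits can be solved at the $\sqrt T$ rate, in polynomial time, without observing availability or the action played. The independence of availability from rewards is essential: without it, the dependence on $n$ is exponential regardless of running time.

We have not determined the right power of $n$. The lower bound is linear, while our unoptimized upper bound has exponent $210$. A practical algorithm will need a simpler way to reconcile measurements made in different units.

## A Omitted Proofs

### Proof of Lemma 1

The rule is EXP3.P (Auer et al., 2002) with an enlarged bonus and fixed-share mixing (Herbster and Warmuth, 1998). Put
$$\lambda=\ln(4NT^2/\delta),\qquad \mu=\sqrt{\lambda/(NDT)},\qquad \Gamma=\lambda/\mu=ND\mu T .$$
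Our parameters give $\lambda\le q/400$. Hence $20\Gamma\le\epsilon$, $\Gamma\le T$, $N\mu\le1/2$ and $(D+1)\mu\le1$.

Start with uniform weights $u^1$. On round $t$, play slot $i$ with probability $p^t_i=(1-N\mu)u_i^t+\mu$, and set
$$\hat v_i^t=\frac{y^t\,\mathbf 1[i\text{ is played}]}{p_i^t},\qquad g_i^t=\hat v_i^t+\frac{(D+1)\mu}{p_i^t},\qquad u_i^{t+1}=\Big(1-\frac1T\Big)\frac{u_i^te^{\mu g_i^t/2}}{\sum_ju_j^te^{\mu g_j^t/2}}+\frac1{NT}.$$
Let $v_i^t=\ell(\pi)\cdot r^t$, where $\pi$ is the list then in slot $i$. For a slot $i$ and an interval $J$, let $V$, $\hat V$ and $Y$ be the sums over $J$ of $v_i^t$, $\hat v_i^t$ and $\mu/p_i^t$.

Condition on the past, the slot contents and $r^t$. The difference $\hat v_i^t-v_i^t$ then has mean zero, magnitude at most $1/\mu$, and variance at most $1/p_i^t$. Since $e^x\le1+x+x^2$ for $x\le1$, both variables $\exp(\pm\mu(\hat V-V)-\mu Y)$ have mean at most $1$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
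$$|\hat V-V|\le Y+\Gamma\quad\text{for all slots and intervals.}\tag{6}$$

We have $g_i^t\le2/p_i^t\le2/\mu$. Telescoping $\ln u_i^t$ over $J$ therefore gives
$$\sum_{t\in J}g_i^t\le\frac2\mu\big(\ln(NT)+2\big)+\sum_{t\in J}\sum_ju_j^tg_j^t+\frac\mu2\sum_{t\in J}\sum_ju_j^t(g_j^t)^2 .$$
The first term is at most $2\Gamma$. Since $u_j^t\le(1+2N\mu)p_j^t\le2p_j^t$, the second is at most $G_J+6\Gamma$. For the third, use $u_j^t(g_j^t)^2\le4g_j^t$. By (6), $\sum_{t\le T}g_j^t\le2T+\Gamma+(D+1)T\le5DT$, so the third term is at most $10\Gamma$.

Thus $\hat V+(D+1)Y\le G_J+18\Gamma$. By (6), $0\le DY\le G_J-V+19\Gamma$, which gives the first claim. Substituting this bound on $Y$ into (6) gives the second. □

### Proof of Lemma 3

We use induction on the last round $t$ of the interval or window. Let $J'$ be $J$ without its last round. If $J'$ is empty, all its sums are zero. No alarm or windfall has occurred in the epoch before round $t$.

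(a) Split $J'$ into complete windows, and let $W$ be one of them. By (d), $\mathrm{sort}(R_W)$ is admissible in each stage $I$ of $W$. By (c) and the absence of alarms, every basic test has $S_i(I)\ge-3B_0$. Applying Lemma 2(ii) in each stage gives $\mathrm{gap}_W(\sigma)\le3n^4B_0$. Hence
$$\mathrm{gap}_J(\sigma)\le6(\log_2T+1)n^4B_0+1\le B_1 .$$

(b) Let $x=G_{J'}-V_{J'}(\sigma)$. There was no windfall, so Lemma 1 gives $x\le3B_1+x/D+\epsilon$. Hence $x+1\le4B_1$.

(c) The interval $J'$ caused no refinement, so every basic test has $S_i(J)\le B_2+8\epsilon+1\le2B_2$. Lemma 2(ii) and (b) give
$$G_J-V_J(\pi)\le4B_1+n^2B_2\le2n^2B_2\le D\epsilon .$$
By Lemma 1, each test list is estimated within $2\epsilon$. So each signal is estimated within $8\epsilon$.

(d) By (c), $S_{aac}(J)>2B_1$. The set $W\setminus J$ consists of at most two intervals. On each, the same linear function $S_{aac}$ is at least $-B_1$, by (a) and Lemma 2(iii). So $S_{aac}(W)>0$. This applies in particular to every relation added by a refinement. □

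### Proof of Lemma 4

*Phases.* A phase $F$ ends as soon as its estimate reaches $\beta$. By Lemma 3(c),
$$\|S(F)\|_\infty\le2\beta,\qquad\|\hat S(F)\|_\infty\le2\beta.\tag{7}$$
In every phase but the last, some test has $|S_i(F)|\ge\beta/2$. By Lemma 2(i), two test lists then differ in value by at least $\beta/4$. The best of the $d$ test lists exceeds their average by at least $\beta/(4d)$. By Lemma 1, $G_F$ exceeds that average by at least $\beta/(8d)$.

Lemma 3(c) bounds the total of these excesses by $2n^2B_2$. So there are at most $16dn^2B_2/\beta+1\le K$ phases.

*Basis changes.* Each change at least doubles $|\det(e_1,\dots,e_d)|$. This starts at $\epsilon^d$, and by (7) and Hadamard's inequality it never exceeds $(2\beta\sqrt d)^d$. So there are at most $d\log_2(2q^{26}\sqrt d)\le q^2/4$ changes.

*Cuts.* Each $e_m$ is within $8\epsilon$ of $S(F_m)$ in the maximum norm, where $F_m$ is a phase or, for an initial basis vector, empty. To a vector $v=\hat S(J)+\sum_m\xi_me_m$ with $\xi\in[0,4d+4]^d$, associate its *source* $X=R_J+\sum_m\xi_mR_{F_m}$. The coefficients are nonnegative and sum to at most $9d^2$. By Lemma 3,
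$$\|v-S(X)\|_\infty\le72d^2\epsilon\le\tau,\qquad \mathrm{gap}_X(\sigma)\le9d^2B_1,\qquad X\in[0,9d^2T]^n.\tag{8}$$

We exhibit a cube of fair calibrations under which every such $v$ has a fit. Let $\rho$ be the total reward vector of the earlier stages of the window. For $i=(a,b,c)$, put
$$\Lambda=18d^2B_1/B_2\le1,\qquad \kappa_i^*=\min(1/w_i,T),\qquad z_i^*=\Lambda(\rho[b]-\rho[c]).$$
The fit of $v$ will be $\theta=\Lambda\rho+X$.

First we check the order constraints. Suppose that $a\prec c$ was added by a refinement, whose test had weight $w$. The argument for Lemma 3(d) gives $w(\rho[a]-\rho[c])\ge B_2-8\epsilon-2B_1\ge B_2/2$. Lemma 2(iii) and (8) give $w(X[c]-X[a])\le9d^2B_1=\Lambda B_2/2$. Hence $\theta[a]\ge\theta[c]$. The other relations follow by transitivity.

Next, $(\theta[b]-\theta[c]-z_i^*)/\kappa_i^*$ equals $\max(w_i,1/T)(X[b]-X[c])$. By (8), this is within $9d^2\le\tau$ of $S_i(X)$, and so within $2\tau$ of $v_i$.

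For fairness, suppose that $c=a$ or that $(a,c)$ is unsettled. If $w_i\le1/T$, then $z_i^*/\kappa_i^*\le1\le\beta/4$. Now let $w_i>1/T$. Lemmas 2(iii) and 3(a) give $w_i(\rho[b]-\rho[a])\le B_1$. If $c\ne a$, then $a$ and $c$ are incomparable, because $w_i>0$. Thus $(a,a,c)$ was a test in each earlier stage $I'$. Its weight there was at least $w_i$, since $A^\circ$ only shrinks as the order grows. As the pair is unsettled, $w_i(R_{I'}[a]-R_{I'}[c])\le4B_1$. Summing over stages,
$$z_i^*/\kappa_i^*\le5n^2\Lambda B_1=90n^2d^2\beta/q^3\le\beta/4 .$$

Finally, move each coordinate of $(\kappa^*,z^*)$ by at most $1/(4T)$. Since $\kappa_i^*\ge1$, we get $\kappa_i\ge\frac34\kappa_i^*$, and the calibration is fair. Since $|v_i|\le2T\tau$,
$$|\theta[b]-\theta[c]-z_i-\kappa_iv_i|\le2\tau\kappa_i^*+\tau\le4\tau\kappa_i .$$

This cube lies in the initial ball, and no cut removes any of it. In dimension $2d$, an ellipsoid step multiplies the volume by at most $e^{-1/(4d+2)}$ (Grötschel et al., 1988). So there are at most $2d(4d+2)\ln(8T^2\sqrt{2d})\le q^2/4$ cuts. Every block after the first begins with a cut or a basis change, which completes the proof. □

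### Proof of Lemma 6

We use the following net theorem (Blumer et al., 1989). Take a family of events of VC dimension at most $\nu$, and an i.i.d. sample of size at least
$$\max\Big\{\frac4p\log_2\frac2{\delta'},\ \frac{8\nu}p\log_2\frac{13}p\Big\}.$$
With probability at least $1-\delta'$, the sample meets every event in the family whose probability exceeds $p$.

*The sampled lists.* Condition on the past before an execution of step 2, and let $\theta(\xi)$ be the fit returned for $\xi$. Consider the events
$$\{\xi:\ \text{there is no fit, or }\ \ell(\mathrm{sort}(\theta(\xi)))\cdot R>x\},\qquad R\in\mathbb R^n,\ x\in\mathbb R .$$
Apart from a part common to all of them, they are preimages of halfspaces. So their VC dimension is at most $n+1$.

Step 2 is executed at most $q^3T$ times in all. The sample size $M$ suffices for $p=1/(7K)$ and $\delta'=\delta/(2q^3T)$. Hence, with probability at least $1-\delta/2$, every phase $F$ has this property:

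> (∗) For all but a fraction $1/(7K)$ of $\xi\in[0,4d+4]^d$, the fit exists and $V_F(\mathrm{sort}(\theta(\xi)))$ is at most the largest value $V_F$ among the $M$ sampled lists.

The net theorem covers all $R$ at once, so $R_F$ may depend on the sample. From now on, assume (∗) and $\mathcal E$.

Fix a complete window $W$, let $\pi=\mathrm{sort}(R_W)$, and fix a stage $I$ of $W$. By Lemma 3(d), $\pi$ is admissible. If the stage has no tests, then $\pi=\sigma$ and $V_I(\pi)-G_I\le\epsilon$. Otherwise we bound the regret block by block.

*Reduction to the leader.* Within a block, the calibration and basis are fixed. Only the last phase $F$ can cause a basis change. If it does, set it aside. By Lemma 2(ii), (7) and Lemma 1, it satisfies $V_F(\pi)-G_F\le n^2\beta+\epsilon$.

Let $F^1,\dots,F^k$ be the remaining phases, if there are any, and let $R$ be their total reward vector. Write $\hat S(F^j)=\sum_m\alpha^j_me_m$, so that $\|\alpha^j\|_\infty\le2$. Define
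$$v^j(\xi)=\hat S(F^1)+\dots+\hat S(F^j)+\sum_m\xi_me_m .$$
The lists of phase $F^j$ were sampled using $v^{j-1}$, and $v^j(\xi)=v^{j-1}(\xi+\alpha^j)$.

Draw $\xi$ uniformly from $[2,4d+2]^d$. Each of $\xi$ and $\xi+\alpha^j$ has density at most $(1+1/d)^d<3$ times the uniform density on $[0,4d+4]^d$. Since $3(k+1)/(7K)<1$, property (∗) yields a single $\xi$ for which $v^0(\xi),\dots,v^k(\xi)$ all have fits $\theta^0,\dots,\theta^k$, and each $\mathrm{sort}(\theta^j)$ is no better on $F^j$ than some list sampled for $F^j$. By Lemma 1,
$$V_{F^j}(\mathrm{sort}(\theta^j))\le G_{F^j}+\epsilon\qquad(1\le j\le k).$$

Let $X^j$ be the source of $v^j(\xi)$. By (1) and (8), each $(\theta^j,X^j)$ lies in the tube. Also $X^j-X^{j-1}=R_{F^j}$. Writing $\theta_s=(1-s)\theta^0+s\theta^k$, Lemma 5 gives
$$\sum_{j=1}^kG_{F^j}\ge\int_0^1V_R(\mathrm{sort}(\theta_s))\,ds-k(20d\tau+\epsilon).\tag{9}$$

*Comparison with $\pi$.* Fix $s\in(0,1]$. Suppose that on a set $A$ with minimum $a$, the list $\mathrm{sort}(\theta_s)$ chooses $b$ and $\pi$ chooses $c\ne b$. Then $i=(a,b,c)$ is a test. The pair $(a,c)$ cannot be settled, since Lemma 3(d) would then put $a$ ahead of $c$ in $\pi$. So fairness gives $z_i\le\beta\kappa_i$.

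The point $(\theta_s,X^0+sR)$ lies in the tube, and $\theta_s[b]\ge\theta_s[c]$. By (2),
$$S_i(X^0)+s\,S_i(R)\ge-\beta-5\tau .$$
By (7), $|S_i(X^0)|\le2\beta d(4d+2)\le12d^2\beta$. Hence $S_i(R)\ge-14d^2\beta/s$. The triple $i$ arises with probability at most $w_i$, so
$$V_R(\pi)-V_R(\mathrm{sort}(\theta_s))\le\min\{T,\ 14d^3\beta/s\}.$$
The right side integrates to at most $1+14d^3\beta\ln T$.

*Summing up.* Combine this with (9), restore the phases set aside, and sum over blocks using Lemma 4:
$$V_I(\pi)-G_I\le q^2\big(1+14d^3\beta\ln T+n^2\beta\big)+K(20d\tau+\epsilon)\le16\,q^2n^9\beta\ln T .$$
A window has at most $n^2$ stages, so $\Re_W\le16q^2n^{11}\beta\ln T$. An interval $J$ inside an epoch is a disjoint union of at most $2(\log_2T+1)$ complete windows, and regret is subadditive. Therefore
$$\Re_J\le32\,q^2n^{11}(\log_2T+1)(\ln T)\,\beta\le q^6\beta .\qquad\square$$
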